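# A REGULARITY THRESHOLD FOR QUADRATIC GROWTH IN BANG-BANG BILINEAR CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Robin coefficient of a semilinear Poisson equation on a smooth three-dimensional domain is controlled in order to track a target in $L^2$. We study bang-bang solutions that satisfy the usual linear measure condition on the switching function, and at which the cost grows quadratically in the state. If the boundary datum belongs to $L^4$, the cost also grows quadratically in the $L^1$ norm of the control, and the Tikhonov regularized controls converge in $L^1$ with order $1$. If the datum belongs to $L^q$ for all $q<4$, growth holds with every exponent above $5/2$, and the controls converge with every order below $2/3$. An example for the Laplace equation in a ball shows that none of the numbers $4$, $5/2$ and $2/3$ can be improved.

**AMS subject classifications.** 49K20, 49K40, 35J61

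**Key words.** bilinear control, bang-bang control, growth condition, Tikhonov regularization, lower bounds

## 1. Introduction

This paper is concerned with the problem

$$(\mathrm P_\gamma)\qquad \min_{u\in\mathbb K}J_\gamma(u)=\frac12\|y_u-y_d\|_{L^2(\Omega)}^2+\frac\gamma2\|u\|_{L^2(\Gamma)}^2, \tag{1.1}$$

where $\Omega\subset\mathbb R^3$ is a bounded domain with smooth boundary $\Gamma$, $\gamma\ge0$, $y_d\in L^2(\Omega)$, and $\mathbb K=\{u\in L^\infty(\Gamma):\alpha\le u\le\beta\}$ with $0<\alpha<\beta$. The state $y_u$ solves

$$-\Delta y+a(x,y)=0\ \text{ in }\Omega,\qquad \partial_\nu y+uy=g\ \text{ on }\Gamma, \tag{1.2}$$

with $g\in L^q(\Gamma)$, $q>2$.

Let $\bar u\in\mathbb K$ have state $\bar y$ and adjoint state $\bar\varphi$, and put $\mathbb K_\rho=\{u\in\mathbb K:\|u-\bar u\|_{L^2(\Gamma)}\le\rho\}$. We assume that there are $\kappa,\rho,K>0$ such that

$$J_0(u)-J_0(\bar u)\ge\frac\kappa2\|y_u-\bar y\|_{L^2(\Omega)}^2\quad\forall u\in\mathbb K_\rho, \tag{1.3}$$

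$$\operatorname{meas}\{x\in\Gamma:|\bar y(x)\bar\varphi(x)|\le t\}\le Kt\quad\forall t>0. \tag{1.4}$$

We ask for which exponents $\theta$ it follows that

$$J_0(u)-J_0(\bar u)\ge c\,\|u-\bar u\|_{L^1(\Gamma)}^\theta\quad\forall u\in\mathbb K_\rho \tag{1.5}$$

with some $c>0$, and how fast the minimizers $u_\gamma$ of $J_\gamma$ on $\mathbb K_\rho$ approach $\bar u$.

Problem (1.1) was analyzed, for more general operators and domains, by Casas and Wachsmuth [2]. They strengthened the second-order condition of Casas [1] by a term that bounds the bilinear part of $J_0''$. From this they derived (1.3), and from (1.3) the state error $o(\sqrt\gamma)$. In [2, Remark 6.4] they asked about rates for the controls under measure conditions such as (1.4). Their additional term excludes a common type of switching; see Remark 3.2. We therefore start from (1.3), which is a mild requirement. For instance, if $\bar u$ is any global solution of $(\mathrm P_0)$, then (1.3) holds once $y_d$ is replaced by $(y_d+\bar y)/2$, and this replacement merely halves $\bar\varphi$.

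When the control enters the equation additively, $J_0(u)-J_0(\bar u)$ and $J_0'(\bar u)(u-\bar u)$ differ by $O(\|y_u-\bar y\|_{L^2(\Omega)}^2)$. The analogues of (1.3) and (1.4) then give $\theta=2$ at once. The corresponding error estimate of order $\gamma$ is found in [10, 12] for linear equations and in [6, 9] for semilinear ones. For bilinear problems, $\theta=2$ was obtained by Casas, Wachsmuth and Wachsmuth [4]. They assume a lower bound for $J_0''$ in the $L^1$ norm, with a constant tied to $K$, together with a remainder estimate in the same norm.

We show that under (1.3) and (1.4) the answer depends on the integrability of $g$, and that it jumps at $q=4$. In the following table $\varepsilon>0$ is arbitrary.

| Boundary datum | Exponent $\theta$ | Control error in $L^1(\Gamma)$ | State error in $L^2(\Omega)$ |
|---|---|---|---|
| $g\in L^4(\Gamma)$ | $2$ | $O(\gamma)$ | $O(\gamma)$ |
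| $g\in L^q(\Gamma)$ for all $q<4$ | $5/2+\varepsilon$ | $O(\gamma^{2/3-\varepsilon})$ | $O(\gamma^{5/6-\varepsilon})$ |

Our main result is an example, with $a=0$, that attains all three exponents of the second row up to logarithms. Its error bounds hold from below for every small $\gamma$. Thus the bilinear coupling alone can destroy the rate of the linear theory. For a fixed $q<4$, the example shows that no order above $2/3$ can be guaranteed. We do not determine the exact order in that larger class.

The paper is organized as follows. Section 2 fixes the assumptions and represents the cost by a Green function. Sections 3 and 4 prove growth with the exponents $2$ and $5/2+\varepsilon$. The example is constructed in section 5. Section 6 contains the upper and lower bounds for the regularization error. In section 7 we locate the threshold for targets in $L^p(\Omega)$.

## 2. Assumptions and preliminary results

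The function $a$ is measurable in $x$ and of class $C^2$ in $y$. We require that $a(\cdot,0)\in L^2(\Omega)$, that $\partial_ya\ge0$, and that $\partial_ya$ and $\partial_y^2a$ are bounded on $\Omega\times[-M,M]$ for every $M$. Then (1.2) has a unique solution in $H^1(\Omega)\cap C(\bar\Omega)$, and weak convergence in $\mathbb K$ implies uniform convergence of the states [2, Theorem 2.1 and Lemma 2.6].

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$. The notation $X\lesssim Y$ means $X\le CY$ with $C$ independent of the controls and points involved, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. For two points $x,\xi$ we abbreviate $d=|x-\xi|$.

Put $a_0=\partial_ya(\cdot,\bar y)$. The adjoint state is defined by

$$-\Delta\bar\varphi+a_0\bar\varphi=\bar y-y_d\ \text{ in }\Omega,\qquad\partial_\nu\bar\varphi+\bar u\bar\varphi=0\ \text{ on }\Gamma,$$

and we set $\psi=\bar y\bar\varphi$. In this section we assume (1.4) and

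$$\bar u=\beta\ \text{ where }\psi>0,\qquad\bar u=\alpha\ \text{ where }\psi<0. \tag{2.1}$$

Condition (2.1) is the first-order optimality condition [2, Corollary 3.3], so it follows from (1.3).

We use three classical facts about smooth domains; see [8, 11] for the underlying theory.

**(E1)** Let $z\in H^1(\Omega)$ satisfy $\Delta z\in L^p(\Omega)$ and $\partial_\nu z\in L^q(\Gamma)$, with $p,q\ge2$. Then $z\in W^{1,p_1}(\Omega)$ for every finite $p_1$ with $1/p_1\ge\max\{1/p-1/3,\,2/(3q)\}$, with the corresponding norm estimate.

**(E2)** If $a_0\ge0$ and $u>0$ are constants, the Green function of $-\Delta+a_0$ with boundary operator $\partial_\nu+u$ satisfies $G(x,\xi)\asymp d^{-1}$ and $|\nabla_xG(x,\xi)|\lesssim d^{-2}$ on $\bar\Omega\times\bar\Omega$.

**(E3)** The Dirichlet-to-Neumann map of the Laplacian is bounded from $W^{1,q}(\Gamma)$ to $L^q(\Gamma)$ for $1<q<\infty$.

By Morrey's inequality and the density of smooth functions, the increments of a function in $W^{1,p_1}(\Omega)$, $3<p_1<\infty$, are uniformly $o(d^{1-3/p_1})$ as $d\to0$. Hence (E1) gives

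$$|\bar\varphi(x)-\bar\varphi(\xi)|=o(d^{1/2}),\qquad|\bar y(x)-\bar y(\xi)|=o(d^{1-2/q})\quad\text{if }2<q\le4. \tag{2.2}$$

Splitting the integral at a suitable distance from $x$ also gives

$$\int_\Gamma\frac{|f(\xi)|}{d^{\,\sigma}}\,d\xi\lesssim\|f\|_{L^\infty(\Gamma)}^{\sigma/2}\|f\|_{L^1(\Gamma)}^{1-\sigma/2},\qquad x\in\Gamma,\quad\sigma\in\{1/2,1\}. \tag{2.3}$$

For $u\in\mathbb K$, let $G_u$ be the symmetric Green function of $-\Delta+a_0$ with boundary operator $\partial_\nu+u$, and write $G_uf=\int_\Gamma G_u(\cdot,\xi)f(\xi)\,d\xi$. For $x\in\Gamma$ and small $D>0$, put $x_D=x-D\nu(x)$. Then $\operatorname{dist}(x_D,\Gamma)=D$, and $|x_D-\xi|\asymp D+d$ for $\xi\in\Gamma$.

**Lemma 2.1.** *Uniformly for $u,u'\in\mathbb K$ and small $D>0$,*

$$G_u(x,\xi)\asymp d^{-1},\qquad x,\xi\in\bar\Omega, \tag{2.4}$$

$$|G_u(x,\xi)-G_u(x_D,\xi)|\lesssim d^{-1}\min\{1,(D/d)^{1/2}\},\qquad x,\xi\in\Gamma, \tag{2.5}$$

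$$|G_u(x,\xi)-G_{u'}(x,\xi)|\lesssim d^{-1}\|u-u'\|_{L^1(\Gamma)}^{1/2},\qquad x,\xi\in\Gamma. \tag{2.6}$$

*Moreover, every solution of $-\Delta z+a_0z=0$ in $\Omega$ satisfies*

$$|z(x_D)|\lesssim D^{-3/2}\|z\|. \tag{2.7}$$

*Proof.* By the comparison principle, $G_u$ lies between the Green functions for the constant coefficients $(\|a_0\|_{L^\infty},\beta)$ and $(0,\alpha)$. This gives (2.4). Denote the second of these functions by $G$. Then

$$G_u(x,\xi)=G(x,\xi)-\int_\Gamma G(x,\cdot)(u-\alpha)G_u(\cdot,\xi)-\int_\Omega G(x,\cdot)\,a_0\,G_u(\cdot,\xi).$$

Integrating the gradient bound of (E2) along the normal proves (2.5) for $G$. When $x$ is replaced by $x_D$, the boundary integral therefore changes by at most

$$CD^{1/2}\int_\Gamma|x-\xi'|^{-3/2}|\xi'-\xi|^{-1}d\xi'\lesssim D^{1/2}d^{-1/2}.$$

As a function of $x$, the volume integral is bounded in $W^{1,6}(\Omega)$ by (E1), so it changes by $O(D^{1/2})$. Together with (2.4), this proves (2.5).

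Estimate (2.6) follows from (2.3), the identity

$$G_u(x,\xi)-G_{u'}(x,\xi)=\int_\Gamma G_u(x,\cdot)(u'-u)G_{u'}(\cdot,\xi),$$

and the inequality $|x-\xi'|^{-1}|\xi'-\xi|^{-1}\le d^{-1}(|x-\xi'|^{-1}+|\xi'-\xi|^{-1})$. Finally, $|z|$ is subharmonic, which gives (2.7). ∎

With each $u\in\mathbb K$ we associate

$$v=u-\bar u,\quad m=\|v\|_{L^1(\Gamma)},\quad s=-v\bar y,\quad r=-v\bar\varphi,\quad w=G_us,\quad h=G_ur,$$

$$F(u)=J_0(u)-J_0(\bar u),\qquad P(u)=\int_\Gamma|\psi||v|,\qquad L(u)=\int_\Omega(\bar y-y_d)\,w.$$

By (2.1), $|v|=-v\operatorname{sign}\psi$. In particular, $m$ is affine on $\mathbb K$, and $r$ has the sign of $\bar y$ almost everywhere on $\{v\neq0\}$. The function $\bar y+w$ solves (1.2) with $a$ replaced by its linearization at $\bar y$. Hence $m$, $F$, $L$ and $\|w\|$ are weakly continuous on $\mathbb K$.

**Lemma 2.2.** *For $u\in\mathbb K$ and $x,\xi\in\Gamma$,*

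$$m^2\lesssim P(u),\qquad\|w\|\lesssim\|s\|_{L^1(\Gamma)}, \tag{2.8}$$

$$L(u)=-\int_\Gamma\bar\varphi\,v\,(\bar y+w)=P(u)+\int_\Gamma rw=P(u)+\int_\Gamma sh, \tag{2.9}$$

$$|\bar\varphi(x)\bar y(\xi)|+|\bar y(x)\bar\varphi(\xi)|\le|\psi(x)|+|\psi(\xi)|+|\bar y(x)-\bar y(\xi)|\,|\bar\varphi(x)-\bar\varphi(\xi)|. \tag{2.10}$$

*Proof.* By (1.4), $m\le(\beta-\alpha)Kt+P(u)/t$ for every $t>0$. Optimizing in $t$ gives the first estimate, which is known from [3]. The second follows from (2.4). Since $\partial_\nu w+\bar uw=-v(\bar y+w)$, testing the adjoint equation with $w$ and using the symmetry of $G_u$ gives (2.9). For (2.10), expand $(|\bar y(x)|-|\bar y(\xi)|)(|\bar\varphi(x)|-|\bar\varphi(\xi)|)$. ∎

The next lemma removes the nonlinearity $a$.

**Lemma 2.3.** *Assume (1.3). There are $\Lambda,m_0>0$ such that $H(u):=L(u)+\Lambda\|w\|^2$ satisfies*

$$F(u)+\|w\|^2\le H(u)\lesssim F(u)\quad\text{and}\quad F(u)\ge0\qquad\text{if }m\le m_0. \tag{2.11}$$

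*Moreover, (1.5) holds as soon as $H(u)\gtrsim m^\theta$ for all sufficiently small $m$.*

*Proof.* The function $e=y_u-\bar y-w$ satisfies $\partial_\nu e+ue=0$ and $|-\Delta e+a_0e|\lesssim(y_u-\bar y)^2$. By (2.4), $\|e\|\lesssim\|y_u-\bar y\|^2$. For small $m$ we therefore have $u\in\mathbb K_\rho$ and $\|w\|\asymp\|y_u-\bar y\|$. Since

$$F(u)=L(u)+\int_\Omega(\bar y-y_d)\,e+\tfrac12\|y_u-\bar y\|^2,$$

we get $|F(u)-L(u)|\le C_0\|w\|^2$. With $\Lambda=C_0+1$, (2.11) follows from (1.3).

If $u\in\mathbb K_\rho$ and $F(u)=0$, then $y_u=\bar y$. Thus $v\bar y=0$, and $v=0$ by (1.4). By weak compactness, $F$ is bounded away from zero on $\{u\in\mathbb K_\rho:m\ge m_1\}$ for each $m_1>0$. This proves the last assertion. ∎

**Lemma 2.4.** *Let $\Lambda,t\ge0$ and $0<m_1\le\infty$. Suppose that $u$ minimizes $L(u)+\Lambda\|w\|^2-tm$ on $\{u\in\mathbb K:m\le m_1\}$. At almost every point where $v\ne0$, at least one of the following holds:*

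$$\text{(a) }\ |\psi|\le4t,\qquad\text{(b) }\ {-w}\operatorname{sign}\bar y\ge|\bar y|/2,\qquad\text{(c) }\ |\bar\varphi|\le2|h|+C\Lambda\|w\|.$$

*Proof.* The derivative of $w$ in a direction $k$ is $-G_u(k(\bar y+w))$. The derivative of $L+\Lambda\|w\|^2$ is therefore

$$-\int_\Gamma k\,(\bar y+w)(\bar\varphi+h+h_1),\qquad h_1=2\Lambda\int_\Omega G_u(\cdot,\xi)w(\xi)\,d\xi,$$

and $|h_1|\lesssim\Lambda\|w\|$. The direction $k=-v\mathbf 1_T$ is feasible for every measurable $T\subset\Gamma$. Hence

$$(\operatorname{sign}\psi)(\bar y+w)(\bar\varphi+h+h_1)\le t\quad\text{a.e. on }\{v\ne0\}.$$

If (b) and (c) both fail, the left-hand side is at least $|\psi|/4$. ∎

## 3. Quadratic growth in the case $g\in L^4(\Gamma)$

By (2.10), the product of the increments of $\bar y$ and $\bar\varphi$ competes with the singularity $d^{-1}$ of the Green function. Regularity thresholds that come from products of increments are familiar from commutator estimates such as the one in [5].

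**Theorem 3.1.** *Assume (1.3), (1.4) and*

$$|\bar y(x)-\bar y(\xi)|\,|\bar\varphi(x)-\bar\varphi(\xi)|=o(d)\quad\text{uniformly on }\Gamma\text{ as }d\to0. \tag{3.1}$$

*Then (1.5) holds with $\theta=2$. Condition (3.1) is satisfied if $g\in L^4(\Gamma)$.*

*Proof.* The last statement follows from (2.2). Bound the left-hand side of (3.1) by $d\,\omega(d)$, where $\omega$ is bounded and nondecreasing, and $\omega(0+)=0$. Write $w(x)=w(x_D)+(w(x)-w(x_D))$. By (2.7), (2.5), (2.10) and (2.3),

$$\begin{aligned}\Big|\int_\Gamma rw\Big|&\lesssim D^{-3/2}m\|w\|+\int_\Gamma\!\int_\Gamma|v(x)v(\xi)|\frac{|\bar\varphi(x)\bar y(\xi)|}{d}\min\{1,(D/d)^{1/2}\}\,d\xi\,dx\\&\lesssim D^{-3/2}m\|w\|+m^{1/2}P(u)+\big(\omega(\sqrt D)+D^{1/4}\big)m^2.\end{aligned}$$

Since $m^2\lesssim P(u)$, we can fix $D$ so small that, for all small $m$,

$$\Big|\int_\Gamma rw\Big|\le\tfrac12P(u)+CP(u)^{1/2}\|w\|.$$

Now (2.9), Young's inequality and (2.11) give $m^2\lesssim P(u)\lesssim H(u)$. Lemma 2.3 completes the proof. ∎

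**Remark 3.2.** Let $z=G_{\bar u}s$ be the linearized state. Besides (1.3), the second-order condition of [2, Theorem 5.1] yields

$$F(u)\gtrsim\|vz\|_{L^1(\Gamma)}\quad\text{near }\bar u. \tag{3.2}$$

Since $w=z-G_u(vz)$, we have $|\int_\Gamma rw|\lesssim\|vz\|_{L^1(\Gamma)}$. Hence (1.3), (1.4) and (3.2) give $m^2\lesssim P(u)\lesssim F(u)$ for every $q>2$.

However, (3.2) is restrictive. Suppose that $\bar y\ne0$ on a compact smooth arc in $\Gamma$, and that on one side of the arc $\bar\varphi$ has one sign and is bounded by a multiple of the distance to the arc. Switch $\bar u$ to the opposite bound on a strip of width $t$ on that side. Then $F(u)\lesssim t^2$ by (2.8), (2.9) and (2.11), while (2.4) gives $|z|\gtrsim t|\log t|$ on the strip. So (3.2) fails. Theorem 3.1 shows that (3.2) is not needed for quadratic growth if $q\ge4$. Theorem 5.1 will show that it cannot simply be dropped if $q<4$.

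## 4. Growth just below the threshold

**Theorem 4.1.** *Assume (1.3), (1.4) and $g\in L^q(\Gamma)$ for all $q<4$. Then (1.5) holds for every $\theta>5/2$.*

*Proof.* Fix $0<\varepsilon<1/100$ and put $\theta_1=3/2+172\varepsilon$. Let $m_1\le\min\{m_0,1\}$ be sufficiently small. Given $t>0$, let $u_t$ minimize $H(u)-tm$ on $\{u\in\mathbb K:m\le m_1\}$. We show below that

$$m(u_t)^{\theta_1}\lesssim t. \tag{4.1}$$

Since $H(u_t)\ge0$, every $u$ with $m\le m_1$ then satisfies

$$H(u)\ge tm-t\,m(u_t)\ge tm-Ct^{1+1/\theta_1}.$$

The choice $t=(m/(2C))^{\theta_1}$ gives $H(u)\gtrsim m^{1+\theta_1}$. As $\varepsilon$ can be arbitrarily small, the theorem follows from Lemma 2.3. ∎

It remains to prove (4.1), which we do by bounding $\|w\|$ from below. The difficulty is that the positive and negative parts of $s$ might cancel in $w=G_us$. We exclude this by testing the inequality $H\ge0$ with the two parts separately, much as one proves that a ground state does not change sign.

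For the rest of this section, $u=u_t$. We may assume $m>0$ and $t\le m^{3/2}$, since (4.1) is trivial otherwise. Comparison with $\bar u$ gives

$$\|w\|^2\le H(u)\le tm\le m^{5/2}. \tag{4.2}$$

Set $\lambda=m^{-\varepsilon}$ and $\tau=\lambda^2m^{3/4}$. Constants may depend on $\varepsilon$, but not on $t$ or $m_1$. By decreasing $m_1$, we can make $\lambda^{-1}\log(1/m)$ and $\lambda^{20}m^{1/4}$ as small as we wish.

By (2.2), both $\bar y$ and $\bar\varphi$ are Hölder continuous with exponent $1/2-\varepsilon/4$. Distinguishing between $d\ge m^2$ and $d<m^2$, we obtain

$$|\bar y(x)-\bar y(\xi)|+|\bar\varphi(x)-\bar\varphi(\xi)|\le\lambda(d^{1/2}+m). \tag{4.3}$$

Let $V$ be the set of points where $v\ne0$ and the conclusion of Lemma 2.4 holds. For measurable $E\subset V$ define

$$\mathcal S_E(x)=\int_E\frac{|s(\xi)|}{d}\,d\xi,\qquad\mathcal R_E(x)=\int_E\frac{|r(\xi)|}{d}\,d\xi.$$

**Lemma 4.2.** *We have $|\psi|\lesssim\lambda^2m$ on $V$. There is a partition $V=R\cup S\cup Z$ such that*

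- *on $R$, alternative (b) holds, $|\bar y|\le\tau$ and $|\bar\varphi|>4\tau$;*
- *on $S$, alternative (c) holds, $|\bar\varphi|\le\tau$ and $|\bar y|>4\tau$.*

*Furthermore,*

$$\max\{\bar\varphi(x)^2,\bar y(\xi)^2\}\le4\lambda^2d\quad\text{for }x\in R,\ \xi\in S, \tag{4.4}$$

$$|\bar\varphi|\,\mathcal S_{R\cup Z}+|\bar y|\,\mathcal R_{S\cup Z}\lesssim\lambda^6m^{3/2}\quad\text{on }V, \tag{4.5}$$

*and, uniformly for measurable $T\subset V$,*

$$L(\bar u+v\mathbf 1_T)=\int_T|\psi||v|+\int_{R\cap T}\int_{S\cap T}r(x)G_u(x,\xi)s(\xi)\,d\xi\,dx+O(\lambda^6m^{5/2}). \tag{4.6}$$

*Proof.* Put $\Psi=\sup_V|\psi|$. From (2.10), (4.3) and (2.3) we get

$$|\bar\varphi|\,\mathcal S_E+|\bar y|\,\mathcal R_E\lesssim\Psi m^{1/2}+\lambda^2\Big(\int_E|v|+m^{5/2}\Big)\quad\text{on }V. \tag{4.7}$$

Lemma 2.4 gives $|\psi|\lesssim t+|\bar\varphi w|+|\bar yh|+\|w\|$ on $V$. Using (4.2), and (4.7) with $E=V$, we find $\Psi\lesssim\Psi m^{1/2}+\lambda^2m$. Thus $\Psi\lesssim\lambda^2m$.

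By (4.3) and (2.3),

$$|w|\lesssim|\bar y|m^{1/2}+\lambda m^{3/4},\qquad|h|\lesssim|\bar\varphi|m^{1/2}+\lambda m^{3/4}\quad\text{on }\Gamma.$$

Consequently (b) implies $|\bar y|\le\tau$, and (c) implies $|\bar\varphi|\le\tau$. Let $Z=\{x\in V:|\psi(x)|\le4\tau^2\}$. On $V\setminus Z$, alternative (a) fails and exactly one of (b) and (c) holds. This defines $R$ and $S$ with the stated properties.

For $x\in R$ and $\xi\in S$, (4.3) gives

$$|\bar\varphi(x)|\le2\tau+\lambda d^{1/2}\le\tfrac12|\bar\varphi(x)|+\lambda d^{1/2}.$$

The same argument applies to $\bar y(\xi)$, and (4.4) follows.

By (1.4), $\int_Z|v|\lesssim\tau^2=\lambda^4m^{3/2}$. So (4.7) bounds the contribution of $Z$ to (4.5). For $\xi\in R$ we have $|\bar\varphi(x)\bar y(\xi)|\le\Psi+\tau\lambda(d^{1/2}+m)$. Hence

$$|\bar\varphi|\,\mathcal S_R\lesssim\Psi m^{1/2}+\tau\lambda m^{3/4}\lesssim\lambda^3m^{3/2}.$$

The term $|\bar y|\,\mathcal R_S$ is estimated in the same way. This proves (4.5).

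Finally, apply (2.9) to $\bar u+v\mathbf 1_T$. By (2.6) and (4.7), replacing the Green function of this control by $G_u$ causes an error of at most $Cm^{1/2}\int_V|r|\,\mathcal S_V\lesssim\lambda^2m^{5/2}$. A pair $(x,\xi)\in(V\times V)\setminus(R\times S)$ has $\xi\in R\cup Z$ or $x\in S\cup Z$. By (4.5), these pairs contribute $O(\lambda^6m^{5/2})$. ∎

**Lemma 4.3.** *The number $M=\int_R|r|$ satisfies*

$$M\gtrsim\lambda^{-1}m^{5/4},\qquad\int_{R\cup S}|s|\lesssim\lambda^3M. \tag{4.8}$$

*Moreover, there is a point $x\in R$ such that*

$$|\bar\varphi(x)\psi(x)|>\lambda^{-1}M,\qquad W(x):=\int_{\{\xi\in S:\ r(x)s(\xi)>0\}}\frac{|s(\xi)|}{d}\,d\xi\le\lambda^9M. \tag{4.9}$$

*Proof.* By (4.4) and (2.3), $\mathcal S_S\lesssim\lambda m^{3/4}$ on $R$. We take $T=V$ in (4.6) and use $L(u)\le m^{5/2}$ to get

$$m^2\lesssim P(u)\lesssim\lambda m^{3/4}M+\lambda^6m^{5/2}.$$

This proves the first inequality of (4.8).

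Next, let $f\in\{\bar y,\bar\varphi\}$ and $\eta>0$. By (1.4), the set where $2^{-j}\le|f|<2^{1-j}$ and $|f\psi|\le\eta$ has measure at most $K2^j\eta$. Summing over the $O(\log(1/m))$ relevant values of $j$ gives

$$\int_{\{|f|\ge\tau,\ |f\psi|\le\eta\}}|fv|\lesssim\eta\log(1/m). \tag{4.10}$$

On $S$, alternative (c), (4.4), (4.5) and (4.2) imply

$$|\bar y\psi|\lesssim\bar y^2\big(\mathcal R_R+\mathcal R_{S\cup Z}+\|w\|\big)\lesssim\lambda^2M+\lambda^6m^{3/2}+m^{5/4}\lesssim\lambda^2M.$$

Hence $\int_S|s|\lesssim\lambda^3M$ by (4.10). Since $\int_R|s|\le\tau m\lesssim M$, (4.8) is proved.

Now put

$$T_+=\{x\in R:r(x)<0\}\cup\{\xi\in S:s(\xi)>0\},\qquad T_-=(R\cup S)\setminus T_+.$$

By (2.11), $H(\bar u+v\mathbf 1_{T_\pm})\ge0$. Together with (2.8) and (4.8), this yields $L(\bar u+v\mathbf 1_{T_\pm})\ge-C\lambda^6M^2$. Subtract (4.6) for $T_+$ and for $T_-$ from (4.6) for $V$. The single integrals leave $\int_Z|\psi||v|\ge0$, and the double integrals leave exactly the pairs with $r(x)s(\xi)>0$. By the lower bound in (2.4),

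$$\int_R|r|\,W\lesssim\lambda^6M^2+\lambda^6m^{5/2}\lesssim\lambda^8M^2.$$

Consider the measure $|r|\,dx$ on $R$, whose total mass is $M$. By Chebyshev's inequality, the second condition in (4.9) fails on a set of mass $O(M/\lambda)$. By (4.10), the first fails on a set of mass $O(M\log(1/m)/\lambda)$. These two sets do not cover $R$. ∎

*Proof of (4.1).* Let $x$ be as in (4.9). We treat the case $\bar y(x)<0$, in which $r(x)<0$. In the other case, replace $s$ and $w$ by $-s$ and $-w$ in what follows.

Put $b=|\bar\varphi(x)|$ and $d_0=b^2/(4\lambda^2)$. By (4.4), $\operatorname{dist}(x,S)\ge d_0$. Alternative (b) and (4.9) give

$$w(x)\ge\frac{M}{2\lambda b^2}=\frac{M}{8\lambda^3d_0}. \tag{4.11}$$

From (4.9), (4.8) and $|\psi(x)|\lesssim\lambda^2m$ we get $b\gtrsim\lambda^{-4}m^{1/4}$. Thus (4.5) implies

$$\mathcal S_{R\cup Z}(x)\lesssim\lambda^6m^{3/2}/b\lesssim\lambda^{11}M. \tag{4.12}$$

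Let $w_+=G_u(s\mathbf 1_{S\cap\{s>0\}})$. At $x$, and at $x_D$ for every small $D$, we have

$$|w-w_+|\lesssim W(x)+\mathcal S_{R\cup Z}(x)\lesssim\lambda^{11}M. \tag{4.13}$$

*Case I: $d_0\le\lambda^{-15}$.* Then $w(x)\ge\lambda^{12}M/8$, so $w_+(x)\ge w(x)/2$ by (4.13). Take $D=\lambda^{-15}$. For $\xi\in S$ we have $|x_D-\xi|\le2(D/d_0)|x-\xi|$. Hence (2.4) and (4.11) give

$$w_+(x_D)\gtrsim(d_0/D)\,w_+(x)\gtrsim\lambda^{12}M.$$

Using (4.13) again, we obtain $w(x_D)\gtrsim\lambda^{12}M$.

*Case II: $d_0>\lambda^{-15}$.* Then $\lambda^{-7}\le b\lesssim1$, and (4.11) gives $w(x)\gtrsim M/\lambda$. Take $D=\lambda^{-56}$. By (2.5), (4.8) and the first inequality of (4.12),

$$|w(x)-w(x_D)|\lesssim D^{1/2}d_0^{-3/2}\lambda^3M+\lambda^{13}m^{3/2}\lesssim\lambda^{-2}M.$$

Therefore $w(x_D)\gtrsim M/\lambda$.

In both cases (2.7) yields $\|w\|\gtrsim\lambda^{-85}M\gtrsim\lambda^{-86}m^{5/4}$. By (4.2), $tm\gtrsim m^{5/2+172\varepsilon}$, which is (4.1). ∎

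## 5. An example without quadratic growth

The construction depends on a parameter $p\in[2,3)$. The case $p=2$ matches Theorems 3.1 and 4.1, and the other values are used in section 7. We set

$$\mu=\frac3p-1\in(0,1/2],\qquad q_p=\frac2{1-\mu}=\frac{2p}{2p-3}.$$

For $p=2$ we have $\mu=1/2$ and $q_p=4$.

**Theorem 5.1.** *Let $2\le p<3$, let $\Omega$ be the unit ball, and let $a=0$ and $\alpha=1$. There exist $\beta>1$, $y_d\in L^p(\Omega)$, $g\in\bigcap_{q<q_p}L^q(\Gamma)$ and a bang-bang control $\bar u$ with the following properties.*

1. *Condition (1.4) holds, and (1.3) holds on all of $\mathbb K$ with $\kappa=1$. In particular, $\bar u$ is the unique global solution of $(\mathrm P_0)$.*
2. *There are controls $u_k\in\mathbb K$, $k\ge3$, such that $m_k=\|u_k-\bar u\|_{L^1(\Gamma)}\asymp4^{-k}$ and*

$$J_0(u_k)-J_0(\bar u)\lesssim k^2m_k^{2+\mu},\qquad\|\bar u\|_{L^2(\Gamma)}^2-\|u_k\|_{L^2(\Gamma)}^2\ge m_k. \tag{5.1}$$

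*Hence (1.5) fails for every $\theta<2+\mu$ and every $\rho>0$.*

The construction uses two sectors of $\Gamma$ with a common vertex. The adjoint state is very small in one of them, and the state is very small in the other. Switching the control in both sectors costs $P(u)$, but the term $\int_\Gamma rw$ in (2.9) gives a gain of the same order. We adjust the target at every dyadic scale until cost and gain cancel exactly.

**The data.** Let $\beta=1+\delta$. The numbers $\delta,\eta\in(0,1)$ will be fixed later. Until then, constants do not depend on them, nor on the sequence $b$ introduced below.

On the sphere $\Gamma$, write $(x_1,x_2)=\ell(\cos\vartheta,\sin\vartheta)$ with $0\le\ell\le1$. Define

$$N(\ell)=\frac1\mu+\log\frac1\ell,\qquad A(\ell)=\ell^\mu N(\ell),\qquad B(\ell)=\frac{\ell^{1-\mu}}{N(\ell)}.$$

Both $A$ and $B$ are increasing, and $A(\ell)B(\ell)=\ell$. Consequently $A(\sigma\ell)\ge\sigma A(\ell)$ and $B(\sigma\ell)\ge\sigma B(\ell)$ for $0<\sigma\le1$.

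Choose a smooth $2\pi$-periodic function $f$ with values in $[0,1/2]$, such that $f=1/2$ on an open arc $I_S$ and $f=0$ on an open arc $I_R$. For $k\ge3$ put $\ell_k=2^{-k}$ and

$$Q_k=\{x\in\Gamma:\ x_3>0,\ \ell_k<\ell<2\ell_k,\ \vartheta\in I_S\}.$$

Take $\chi\in C_c^\infty((1,2)\times I_S)$ with $0\le\chi\le1$ and $\chi=1$ on a nonempty open set. Let $\chi_k=\chi(\ell/\ell_k,\vartheta)$ on $Q_k$ and $\chi_k=0$ elsewhere. Given a sequence $b=(b_k)_{k\ge3}$ in $[0,1-\eta]$, define on $\Gamma$

$$\bar y=A(\ell)\big(f(\vartheta)-\ell\big),\qquad\phi_b=B(\ell)\Big(\frac12-f(\vartheta)+\ell\Big(1-\sum_kb_k\chi_k\Big)\Big). \tag{5.2}$$

Both functions are set to zero at the poles. Elsewhere they are smooth, $\phi_b\ge\eta\,\ell B(\ell)$, and

$$|\nabla_\Gamma^j\bar y|\lesssim A(\ell)\ell^{-j},\qquad|\nabla_\Gamma^j\phi_b|\lesssim B(\ell)\ell^{-j},\qquad j=0,1,2. \tag{5.3}$$

Let $\bar u=\beta$ where $\bar y>0$, and $\bar u=\alpha$ elsewhere. On each $Q_k$ we have $\bar y\asymp A(\ell_k)$ and $\bar u=\beta$. Extend $\bar y$ harmonically to $\Omega$ and put $g=\partial_\nu\bar y+\bar u\bar y$. By (5.3) and (E3), $g\in L^q(\Gamma)$ for all $q<q_p$. By construction, $\bar y$ is the state of $\bar u$. Note that the state equation does not depend on $b$.

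To define the target, take a smooth function $\chi_0$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. With $\hat x=x/|x|$, set

$$\Phi_b(x)=\phi_b(\hat x)\,\chi_0\big((1-|x|)/\ell(\hat x)\big),$$

extended by zero to the $x_3$-axis. This function is smooth on $\bar\Omega$ except at the poles. It has trace $\phi_b$ and vanishing normal derivative. Its derivatives satisfy the bounds for $\phi_b$ in (5.3), and it is supported in $\{1-|x|\le\ell(\hat x)/2\}$. Since $(1+\mu)p=3$,

$$\|\Phi_b\|_{W^{2,p}(\Omega)}^p\lesssim\int_0^1\big(B(\ell)\ell^{-2}\big)^p\ell^2\,d\ell=\int_0^1\frac{d\ell}{\ell N(\ell)^p}<\infty.$$

Let $\zeta$ solve $-\Delta\zeta=1$ in $\Omega$ and $\partial_\nu\zeta+\bar u\zeta=0$ on $\Gamma$. By (2.4), $\zeta\asymp1$. By (E1), $\zeta$ is bounded in $W^{1,p_1}(\Omega)$ for each finite $p_1$, uniformly in $\delta$. The product $\bar\varphi=\zeta\Phi_b$ satisfies $\partial_\nu\bar\varphi+\bar u\bar\varphi=0$ and

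$$\Delta\bar\varphi=-\Phi_b+2\nabla\zeta\cdot\nabla\Phi_b+\zeta\Delta\Phi_b\in L^p(\Omega).$$

Hence $\bar\varphi$ is the adjoint state for the target $y_d=\bar y+\Delta\bar\varphi\in L^p(\Omega)$. Since $\bar\varphi>0$ on $\Gamma$ away from the poles, (2.1) holds. We write $\psi_b$ and $L_b$ to indicate the dependence on $b$.

**Lemma 5.2.** *The function $\psi_0$ satisfies (1.4) with a constant $K_0$ independent of $\delta$, and $\psi_b$ satisfies it with $K_0/\eta$. Moreover,*

$$|\bar y(x)-\bar y(\xi)|\,|\bar\varphi(x)-\bar\varphi(\xi)|\lesssim d,\qquad x,\xi\in\Gamma. \tag{5.4}$$

*Proof.* We have $|\psi_0|\asymp\ell\,|f-\ell|\,(1/2-f+\ell)$. This is $\gtrsim\ell^2$ where $f-\ell>1/4$, and $\gtrsim\ell|f-\ell|$ elsewhere. It therefore suffices to show that $\{\ell\le2\sqrt t\}\cup\{\ell|f-\ell|\le t\}$ has measure $O(t)$.

The first set does. If $\ell>2\sqrt t$ and $\ell|f-\ell|\le t$, then $|f-\ell|\le\ell/4$. Thus $4f/5\le\ell\le4f/3\le2/3$ and $|f-\ell|\le5t/(4f)$. In this range the area element is comparable to $\ell\,d\ell\,d\vartheta$, so integration in $\ell$ gives $O(t)$ for each $\vartheta$. The claim for $\psi_b$ follows from $|\psi_b|\ge\eta|\psi_0|$.

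For (5.4), let $\ell=\max\{\ell(x),\ell(\xi)\}$. Using (5.3) with $j=0$ if $d\ge\ell/8$, and with $j=1$ otherwise, we get

$$|\bar y(x)-\bar y(\xi)|\,|\phi_b(x)-\phi_b(\xi)|\lesssim A(\ell)B(\ell)\min\{1,(d/\ell)^2\}\le d.$$

In addition, $\bar y$ and $\zeta$ are Hölder continuous with exponents $\mu/2$ and $1-\mu/2$, so the product of their increments is also $O(d)$. ∎

Since $a=0$, we have $w=y_u-\bar y$. Moreover, $s=|v\bar y|\ge0$, so $w\ge0$. By (2.9),

$$F(u)=L_b(u)+\tfrac12\|y_u-\bar y\|^2,\qquad L_b(u)=-\int_\Gamma\zeta\,\phi_b\,v\,y_u. \tag{5.5}$$

On $Q_k$ we have $v\le0$ and $y_u\ge\bar y>0$. Hence, for fixed $u$, the value $L_b(u)$ is affine and nonincreasing in each $b_k$. It does not depend on $b_k$ if $v=0$ on $Q_k$.

**Lemma 5.3.** *There are $\delta$ and $C_*$, independent of $\eta$ and $b$, such that every minimizer $u$ of $L_b$ on $\mathbb K$ satisfies*

$$|\psi_b|\le C_*m\ \text{ a.e. on }\{v\ne0\},\qquad\sum_{k:\,b_k>0}\int_{Q_k}|v|\ge\frac34m. \tag{5.6}$$

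*Proof.* We may assume $m>0$. Let $\Psi$ be the essential supremum of $|\psi_b|$ on $\{v\ne0\}$. Lemma 2.4 with $t=\Lambda=0$ gives $|\psi_b|\le2|\bar\varphi w|+2|\bar yh|$ almost everywhere on this set. By (2.4), (2.10), (5.4) and $|v|\le\delta$, it follows that $\Psi\lesssim\delta\Psi+m$. For small $\delta$ this gives the first assertion, with $C_*$ independent of $\delta$.

Outside the sets $Q_k$ with $b_k>0$ we have $\psi_b=\psi_0$. The integral of $|v|$ over this region is therefore at most $\delta K_0C_*m$, which is at most $m/4$ for small $\delta$. ∎

From now on $\delta$ is fixed as in Lemma 5.3.

**Lemma 5.4.** *There is $\eta\in(0,1)$ such that $\min_{\mathbb K}L_b<0$ whenever $b_k=1-\eta$ for some $k$.*

*Proof.* For $\sigma\in(0,1)$ let

$$Q_k'=\{\chi_k=1\},\qquad E_k=\{x\in\Gamma:\ x_3>0,\ \sigma\ell_k<\ell<2\sigma\ell_k,\ \vartheta\in I_R\}.$$

These sets have measures $\asymp\ell_k^2$ and $\asymp\sigma^2\ell_k^2$, and their union has diameter $O(\ell_k)$. On $E_k$ we have $\bar u=\alpha$. Choose $v=-\delta$ on $Q_k'$, $v=\delta$ on $E_k$, and $v=0$ elsewhere. By (5.2),

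$$|\psi_b|\lesssim\eta\ell_k^2\ \text{ and }\ \bar\varphi\lesssim\eta\ell_kB(\ell_k)\ \text{ on }Q_k',\qquad|\psi_b|\lesssim\sigma^2\ell_k^2\ \text{ and }\ \bar\varphi\gtrsim\sigma B(\ell_k)\ \text{ on }E_k.$$

By (2.3) and (2.4), $w\lesssim\delta\ell_kA(\ell_k)$ on $\Gamma$, and $w\gtrsim\delta\ell_kA(\ell_k)$ on $E_k$. Therefore

$$L_b(u)=P(u)+\delta\int_{Q_k'}\bar\varphi w-\delta\int_{E_k}\bar\varphi w\le\delta\ell_k^4\big(C(\eta+\sigma^4)-c\,\delta\sigma^3\big),$$

with $c,C>0$ independent of $k$, $\sigma$ and $\eta$. The right-hand side is negative if $\eta=\sigma^4$ and $\sigma$ is small. ∎

*Proof of Theorem 5.1.* Fix $\eta$ as in Lemma 5.4. Constants may now depend on $\delta$ and $\eta$. Choose $c_*>0$ such that $|\psi_b|\ge C_*c_*\ell_k^2$ on $Q_k$ for all $b$ and $k$, and define

$$\mathbb U_k=\Big\{u\in\mathbb K:\ m\ge c_*\ell_k^2,\ \ \sum_{j\ge k}\int_{Q_j}|v|\ge\frac34m\Big\}.$$

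Both constraints are affine on $\mathbb K$, so $\mathbb U_k$ is weakly compact. Its elements satisfy $m\asymp\ell_k^2$. We claim that there is a sequence $b$ such that

$$L_b\ge0\ \text{ on }\mathbb K,\qquad\min_{\mathbb U_k}L_b=0\ \text{ for every }k\ge3. \tag{5.7}$$

Fix $n\ge3$ and start with $b=0$. By (5.6), the only minimizer of $L_0$ is $\bar u$, so $L_0\ge0$. For $k=n,n-1,\dots,3$, in this order, raise $b_k$ to the largest value in $[0,1-\eta]$ for which $L_b\ge0$ on $\mathbb K$. By Lemma 5.4, this value is less than $1-\eta$.

Consider the sequence $b$ just after step $k$, and let $b'$ be obtained from it by increasing $b_k$ slightly. A minimizer $u$ of $L_{b'}$ satisfies $L_{b'}(u)<0\le L_b(u)$. Hence $v\ne0$ on a subset of $Q_k$ of positive measure. Since $b_j'=0$ for $j<k$, (5.6) shows that $u\in\mathbb U_k$. Letting $b_k'$ decrease to $b_k$ gives $\min_{\mathbb U_k}L_b=0$. The later steps do not increase $L_b$ and keep it nonnegative, so this equality persists.

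We have obtained sequences $b^{(n)}$ that satisfy (5.7) for $3\le k\le n$. A subsequence converges componentwise to some $b$. Along it, $\phi_{b^{(n)}}\to\phi_b$ uniformly on $\Gamma$. By (5.5), $L_{b^{(n)}}\to L_b$ uniformly on $\mathbb K$, and (5.7) follows.

For this $b$, assertion 1 is a consequence of (5.5), (5.7) and Lemma 5.2. Choose $u_k\in\mathbb U_k$ with $L_b(u_k)=0$. Then $u_k$ minimizes $L_b$ on $\mathbb K$, so (5.6) gives $|\psi_b|\lesssim\ell_k^2$ almost everywhere on $\{u_k\ne\bar u\}$. At such points with $\ell\ge\ell_k$, the bound $\bar\varphi\gtrsim\ell B(\ell)$ yields

$$|\bar y|\lesssim\frac{\ell_k^2}{\ell_kB(\ell_k)}=A(\ell_k).$$

For $\ell<\ell_k$ the same estimate follows directly from (5.2). Hence, by (2.8),

$$F(u_k)=\tfrac12\|y_{u_k}-\bar y\|^2\lesssim A(\ell_k)^2m_k^2\lesssim k^2m_k^{2+\mu}.$$

Finally, $\bar u^2-u_k^2\ge(\alpha+\beta)|v|$ where $\bar u=\beta$, and $\bar u^2-u_k^2\ge-(\alpha+\beta)|v|$ where $\bar u=\alpha$. At least three quarters of the mass of $|v|$ lie in the first region. This gives the second inequality of (5.1). ∎

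## 6. Regularization error as $\gamma\searrow0$

Let $u_\gamma$ be any global minimizer of $J_\gamma$ on $\mathbb K_\rho$, as in [2, Theorem 6.2], and let $y_\gamma$ be its state.

**Theorem 6.1.** *Assume (1.3) and (1.4). If $g\in L^4(\Gamma)$, then*

$$\|u_\gamma-\bar u\|_{L^1(\Gamma)}+\|y_\gamma-\bar y\|=O(\gamma).$$

*If $g\in L^q(\Gamma)$ for all $q<4$, then for every $\varepsilon>0$*

$$\|u_\gamma-\bar u\|_{L^1(\Gamma)}=O(\gamma^{2/3-\varepsilon}),\qquad\|y_\gamma-\bar y\|=O(\gamma^{5/6-\varepsilon}).$$

*Proof.* Put $m=m(u_\gamma)$. The inequality $J_\gamma(u_\gamma)\le J_\gamma(\bar u)$ gives

$$F(u_\gamma)\le\frac\gamma2\big(\|\bar u\|_{L^2(\Gamma)}^2-\|u_\gamma\|_{L^2(\Gamma)}^2\big)\le\beta\gamma m. \tag{6.1}$$

If (1.5) holds, it follows that $m\lesssim\gamma^{1/(\theta-1)}$. Then (1.3) gives $\|y_\gamma-\bar y\|^2\lesssim\gamma^{\theta/(\theta-1)}$. It remains to apply Theorems 3.1 and 4.1. ∎

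**Theorem 6.2.** *For the data of Theorem 5.1, every $\rho>0$ and all sufficiently small $\gamma>0$,*

$$\|u_\gamma-\bar u\|_{L^1(\Gamma)}\gtrsim\Big(\frac\gamma{|\log\gamma|^2}\Big)^{p/3}. \tag{6.2}$$

*For $p=2$ we also have*

$$\|y_\gamma-\bar y\|\gtrsim\Big(\frac\gamma{|\log\gamma|^2}\Big)^{5/6}. \tag{6.3}$$

*In particular, these bounds hold for all global solutions of $(\mathrm P_\gamma)$.*

*Proof.* By (5.1) and $1+\mu=3/p$,

$$J_\gamma(u_k)-J_\gamma(\bar u)\le\big(C_1k^2m_k^{3/p}-\gamma/2\big)m_k.$$

Let $k$ be the smallest index with $C_1k^2m_k^{3/p}\le\gamma/4$. Since $m_k\asymp4^{-k}$, for small $\gamma$ we have $k\asymp|\log\gamma|$, $m_k\asymp(\gamma/k^2)^{p/3}$ and $u_k\in\mathbb K_\rho$. With $m=m(u_\gamma)$, and using $F\ge0$, we get

$$-\beta\gamma m\le J_\gamma(u_\gamma)-J_\gamma(\bar u)\le J_\gamma(u_k)-J_\gamma(\bar u)\le-\gamma m_k/4.$$

This proves (6.2).

Now let $p=2$ and $u=u_\gamma$. Theorem 6.1 gives $m\to0$, and (6.2) gives $\gamma=o(m)$. By (2.2), (2.3) and (2.4), $|h|\lesssim\bar\varphi\,m^{1/2}+m^{3/4}$ on $\Gamma$. Since $s\ge0$ and $L_b(u)\le F(u)$, (2.9) and (6.1) imply

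$$P(u)\lesssim\gamma m+m^{1/2}P(u)+m^{3/4}\int_\Gamma s.$$

As $P(u)\gtrsim m^2$, it follows that $\int_\Gamma s\gtrsim m^{5/4}$. By (2.4), $y_\gamma-\bar y=G_us\gtrsim\int_\Gamma s$ throughout $\Omega$. Now (6.3) follows from (6.2). The last assertion is the case of large $\rho$. ∎

## 7. Extension to more integrable targets

Higher integrability of $y_d$ compensates for lower integrability of $g$, and the exact relation is as follows.

**Theorem 7.1.** *Let $2\le p<3$ and $q>2$. The following statements are equivalent.*

1. $\dfrac3p+\dfrac2q\le2$.
2. *For every problem as in sections 1 and 2 with $y_d\in L^p(\Omega)$ and $g\in L^q(\Gamma)$, conditions (1.3) and (1.4) imply (1.5) with $\theta=2$.*
3. *For every such problem, conditions (1.3) and (1.4) imply $\|u_\gamma-\bar u\|_{L^1(\Gamma)}=O(\gamma)$.*

*Proof.* Statement 1 means that $q\ge q_p$. In this case, since $q_p\le4$, (2.2) shows that the increments of $\bar y$ are $o(d^{1-2/q_p})=o(d^\mu)$. By (E1), the increments of $\bar\varphi$ are $o(d^{2-3/p})=o(d^{1-\mu})$. Thus (3.1) holds, and Theorem 3.1 gives statement 2. Statement 2 implies statement 3 by (6.1). If statement 1 fails, then $q<q_p$, and the problem of Theorem 5.1 belongs to the class under consideration. Since $p/3<1$, (6.2) shows that statement 3 fails. ∎

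In particular, if $y_d\in L^3(\Omega)$, then (1.3) and (1.4) imply quadratic growth and convergence of order $1$ for every $q>2$.
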